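# Generalized Variational Inference Without the Prior Mass Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized variational inference (GVI) replaces the Kullback–Leibler (KL) penalty behind Bayes' rule with another divergence, largely in the hope of withstanding a misspecified prior. We show that a divergence matched to the prior achieves this at the level of convergence rates. For any prior and any payoff satisfying a central condition, we construct a $\phi$-divergence from the average value-at-risk of the likelihood ratio. It is never larger than KL, yet it obeys the same oracle inequality up to constants. For i.i.d. data, the resulting posterior contracts under two conditions: a sieve has a small bracketing entropy integral, and the prior mass outside the sieve is controlled relative to the mass near the truth. The latter mass need only be positive. In countable models, the inverse prior mass of the truth is replaced by its prior *rank*. In the Gaussian sequence model, a fixed Gaussian prior of regularity $a$ attains the minimax rate for every Sobolev smoothness $b\le a$, and a prior with exponentially decaying variances does so for every $b$. For the first of these priors we prove a converse: adaptivity determines the growth of $\phi$. This excludes the KL, $\chi^2$, $\alpha$- and total variation divergences at all deterministic learning rates.

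## 1. Introduction

Given data $y_1,\dots,y_N$, a payoff $L(\theta)=\sum_n m(\theta,y_n)$ and a prior $\Pi$ on $\Theta$, the GVI problem of Knoblauch et al. (2022) with a $\phi$-divergence penalty is

$$
\max_{P\in\mathfrak A}\ \big\{J(P)\triangleq\mathbb E_P[L]-\sigma D_\phi(P\|\Pi)\big\}.\tag{1}
$$

Here $\mathfrak A$ is a family of probability measures and $1/\sigma$ is the learning rate. The log-likelihood, the KL divergence and $\sigma=1$ give the Bayes posterior. Javeed, Kouri and Surowiec (2023) showed that choosing $\phi$ amounts to choosing a disutility function, and that solutions of (1) are risk identifiers. Prompted by the good behavior of the Rényi divergence under misspecified priors, they asked whether other $\phi$-divergences have similar properties or special uses. They left the choice of $\phi$ to the practitioner.

In nonparametric problems, the cost of a bad prior has a precise form. To obtain a rate $\epsilon$, the contraction theorems of Ghosal et al. (2000) and Shen and Wasserman (2001) require three things: a sieve of small entropy, little prior mass outside the sieve, and enough prior mass near the truth. The basic form of the last requirement is the *prior mass condition*

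$$
\Pi(B_\epsilon)\ge e^{-CN\epsilon^2},\tag{2}
$$

where $B_\epsilon$ is a KL neighborhood of the truth. Tempering removes the first two requirements but keeps (2) (Zhang, 2006; Bhattacharya et al., 2019). When (2) fails, the damage is real. An oversmoothing Gaussian prior loses a power of $N$ (Castillo, 2008), and a squared exponential prior can give a logarithmic rate (van der Vaart and van Zanten, 2011).

In this paper, we show that (2) can be removed by changing the divergence. The KL divergence charges $\log t$ for raising the prior density by a factor $t$. This is the cost of a union bound over $t$ draws from the prior, and it treats every draw as a new hypothesis. Under a concentrated prior, most draws are statistically indistinguishable from one another. We therefore define a function $S_\Pi(t)\le t$ that measures how large a likelihood ratio the best $1/t$ fraction of the prior can reach by chance, and we set

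$$
\phi'(t)=\log S_\Pi(t).
$$

This divergence depends on the prior, the model and $N$. It does not depend on the truth. Our results are as follows.

1. Under a central condition on the payoff, the PAC-Bayes oracle inequality holds with this smaller divergence in place of KL, for every prior and every family $\mathfrak A$ (Theorem 3).
2. For i.i.d. data, the posterior contracts in Hellinger distance under a bracketing entropy condition and the condition $\Pi(\text{sieve}^c)\le e^{N\epsilon^2}\Pi(B_\epsilon)$. No further lower bound on $\Pi(B_\epsilon)>0$ is needed (Theorem 5).
3. Fixed oversmoothing Gaussian priors become adaptive at the minimax rate, with no logarithmic loss. This holds for Matérn priors of regularity above $d/2$ in density estimation (Corollary 7), and for polynomially or exponentially decaying variances in the sequence model (Theorem 8).
4. In an orthogonal signal model, prior rank determines the order of the signal strength needed by posteriors that are monotone in the likelihood, for every prior (Proposition 9). In the Gaussian sequence model with polynomially decaying variances, every adaptive $\phi$ has the same growth as ours, and no $\phi$ serves two prior regularities (Theorem 10).

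Earlier theory for GVI gives consistency (Knoblauch, 2019) and the form of the solutions (Alquier, 2021; Westerhout and Nguyen, 2026). Mildner et al. (2025) obtain rates for bounded divergences. They assume that the empirical loss itself separates a neighborhood of the truth from its complement, so that empirical risk minimization already converges. We make no such assumption.

The closest work in method is that of Grünwald and Mehta (2019), who unify PAC-Bayes bounds with Shtarkov's integral, a relative of our $S_\Pi(\infty)$. Audibert and Bousquet (2007) combine PAC-Bayes bounds with chaining. Divergences smaller than KL appear in Negrea et al. (2021) and Kuzborskij et al. (2024). For point estimators, Mendelson and Neeman (2010) showed that a kernel penalty may grow more slowly than the squared norm, and our Gaussian divergences are analogues of their penalty. Our converse is in the spirit of the minimal penalties of Birgé and Massart (2007). Adaptive rates can also be obtained by changing the prior, through hyperpriors or heavy tails (van der Vaart and van Zanten, 2009; Agapiou et al., 2026). Here the prior is arbitrary and is left as it is.

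Section 2 gives the background. Section 3 contains the positive results and three examples, and Section 4 contains the converses. Two technical lemmas are proved in the appendices.

## 2. Background

### 2.1 Notation and Problem Assumptions

We write $\mathbb E_P$ for integration over $\theta$, and $\mathbf P,\mathbf E$ for the law of the data and its expectation. For $P\ll\Pi$ we write $p=dP/d\Pi$ and $D_\phi(P\|\Pi)=\mathbb E_\Pi[\phi(p)]$. Otherwise $D_\phi=\infty$. We set $J(P)=-\infty$ when $D_\phi=\infty$. The payoff is jointly measurable with values in $[-\infty,\infty)$. Constants $c,C$ may change from line to line.

Let $\mathscr P$ be a class of data laws. We use a form of the central condition (van Erven et al., 2015).

**Assumption (C).** There is $\eta\in(0,1]$ with the following property. For each $\mathbf P\in\mathscr P$, there are a real random variable $L_0$ and a measurable loss $\ell:\Theta\to[0,\infty)$ such that

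$$
V(\theta)\triangleq\exp\{\eta(L(\theta)-L_0)+\ell(\theta)\}\qquad\text{satisfies}\qquad \mathbf E V(\theta)\le1\quad\forall\theta.
$$

Typically $L_0$ is the payoff of the truth, so $V$ is a tempered likelihood ratio inflated by the loss. The excess risk is $K(\theta)\triangleq\mathbf E[L_0-L(\theta)]\in[0,\infty]$.

We fix $\sigma=3/\eta$. A *solution* of (1) is any $\hat P\in\mathfrak A$ with $J(\hat P)\ge\sup_{\mathfrak A}J-1$. Our bounds on solutions are derived pathwise, so $\mathbf E$ may be read as an outer expectation if $\hat P$ is not measurable. The problem is *unrestricted* if $\mathfrak A$ contains all probability measures.

### 2.2 Gauges and $\phi$-Divergences

A *gauge* is a nondecreasing function $S$ on $[0,\infty)$ such that $S(t)=t$ for $t\le1$ and $S(t)/t$ is nonincreasing. Every gauge is continuous and defines the convex generator

$$
\phi_S(t)\triangleq\int_1^t\log S(r)\,dr .
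$$

We abbreviate $D_S(P)=D_{\phi_S}(P\|\Pi)$. The largest gauge, $S(t)=t$, gives the KL divergence. If $S$ is invertible, the disutility $v=\phi_S^*$ satisfies $v'(x)=S^{-1}(e^x)$.

**Lemma 1.** *For every gauge and every $P\ll\Pi$,*

$$
\mathbb E_P[\log S(p)]\le D_S(P)\le\min\big\{\mathbb E_P[\log S(p)]+1,\ D_{\rm KL}(P\|\Pi)\big\}.
$$

*Proof.* We have $\phi_S(t)=1+\int_0^t\log S$, and $S(t)r/t\le S(r)\le S(t)$ for $r\le t$. Hence

$$
t\log S(t)-t+1\le\phi_S(t)\le t\log S(t)+1.
$$

Also $\phi_S(t)\le t\log t-t+1$, because $S(r)\le r$ with equality for $r\le1$. Put $t=p$ and integrate. ∎

### 2.3 Average Value-at-Risk of the Likelihood Ratio

For $V\ge0$ and $t\in[1,\infty]$, let

$$
\mathcal R_t(V)\triangleq\sup\{\mathbb E_\Pi[pV] : 0\le p\le t,\ \mathbb E_\Pi[p]\le1\}.
$$

This is the average value-at-risk of $V$ at level $1-1/t$ under the prior. For finite $t$ it equals $\inf_{x\ge0}\{x+t\,\mathbb E_\Pi(V-x)_+\}$ (Rockafellar and Uryasev, 2002), so it is measurable in the data. As $t\to\infty$, it increases to $\mathcal R_\infty(V)=\operatorname{ess\,sup}V$.

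We define the *profile* of the prior by $S_\Pi(t)=t$ for $t\le 1$ and

$$
S_\Pi(t)\triangleq\max\Big\{1,\ \sup_{\mathbf P\in\mathscr P}\mathbf E\,\mathcal R_t(V)\Big\},\qquad t\ge1.
$$

**Lemma 2.** *Under (C), $S_\Pi$ is a gauge. For $t,\tau\in[1,\infty)$ and measurable $A\subseteq\Theta$,*

$$
\mathbf E\,\mathcal R_t(V)\le\mathbf E\operatorname*{ess\,sup}_A V+t\,\Pi(A^c),\qquad
\mathcal R_t(V)\le\big(t\,\mathbb E_\Pi[V^\tau]\big)^{1/\tau}.\tag{3}
$$

*Proof.* Clearly $\mathcal R_t$ is nondecreasing in $t$. Scaling $p$ down shows that $\mathcal R_t/t$ is nonincreasing, and $\mathbf E\mathcal R_1(V)=\mathbf E\,\mathbb E_\Pi[V]\le1$. For the first bound, split $\mathbb E_\Pi[pV]$ over $A$ and $A^c$, and use $p\le t$ and (C) on $A^c$. The second bound is Jensen's inequality followed by $p\le t$. ∎

## 3. Variational Inference with a Matched Divergence

### 3.1 Oracle Inequality and Existence of Variational Densities

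With KL in place of $D_S$, the next result is the oracle inequality of Zhang (2006), up to constants. It says that every gauge above the profile may be used instead.

**Theorem 3 (Oracle Inequality).** *Assume (C), let $S\ge S_\Pi$ be a gauge, and let $\hat P$ be a solution of (1) with $\phi=\phi_S$. For every $\mathbf P\in\mathscr P$,*

$$
\mathbf E\,\mathbb E_{\hat P}[\ell]\le\inf_{P\in\mathfrak A}\big\{\eta\,\mathbb E_P[K]+3D_S(P)\big\}+3.\tag{4}
$$

*If the problem is unrestricted, then for every $B$ with $\Pi(B)>0$,*

$$
\mathbf E\,\mathbb E_{\hat P}[\ell]\le\eta\sup_BK+3\log S\big(1/\Pi(B)\big)+6.\tag{5}
$$

*Proof.* Let $\nu$ be the probability measure on $[1,\infty]$ with $\nu([t,\infty])=S(t)^{-2}$. It has an atom at $\infty$ if $S$ is bounded. Define

$$
T\triangleq\int\mathcal R_t(V)\,\nu(dt).
$$

Since $\nu(S>x)\le x^{-2}$ for $x\ge1$, we have $\mathbf ET\le\int S\,d\nu\le2$.

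Let $D_S(P)<\infty$. The function $p\mathbf 1\{p\le t\}$ is feasible in the definition of $\mathcal R_t$, so

$$
\mathbb E_P\Big[\frac{V}{S(p\vee1)^2}\Big]=\int\mathbb E_\Pi\big[p\mathbf 1\{p\le t\}V\big]\,\nu(dt)\le T.
$$

By Lemma 1 and the bound $p\log(1/p)\le1/e$, we have $\mathbb E_P[\log S(p\vee1)]\le D_S(P)+1/e$. Jensen's inequality therefore gives, simultaneously for all such $P$,

$$
\eta\,\mathbb E_P[L-L_0]+\mathbb E_P[\ell]\le2D_S(P)+\log T+1.\tag{6}
$$

In particular, $J$ is well defined and almost surely bounded above.

Now fix $P\in\mathfrak A$ for which the right side of (4) is finite. Then $J(P)>-\infty$ almost surely, and so $J(\hat P)>-\infty$. Applying (6) to $\hat P$ and using $\eta\sigma=3$, we obtain

$$
\mathbb E_{\hat P}[\ell]\le\log T+1-\eta\big(J(\hat P)-L_0\big)\le\log T+2+\eta\,\mathbb E_P[L_0-L]+3D_S(P).
$$

Taking expectations proves (4). For (5), take $P=\Pi(\cdot\,|B)$ and use Lemma 1. ∎

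Solutions exist because $J$ is bounded above. Under a mild condition on the gauge, the supremum is attained, and the maximizer is Bayes' rule passed through $S^{-1}$. The form of the density agrees with Javeed et al. (2023) and Westerhout and Nguyen (2026). What needs proof is that it can be normalized.

**Proposition 4 (Existence of Variational Densities).** *In Theorem 3, suppose that $S$ is strictly increasing and unbounded. Almost surely on the event $\Pi(L>-\infty)>0$, the unrestricted problem has a unique maximizer. Its density is*

$$
\bar p=S^{-1}\big(e^{(L-\mu)/\sigma}\big),
$$

*where $\mu\in\mathbb R$ is chosen so that $\mathbb E_\Pi[\bar p]=1$.*

*Proof.* Let $t_k=S^{-1}(2^k)$, so that $t_{k+1}\ge2t_k$. The definition of $T$ gives $\mathcal R_t(V)\le TS(t)^2$, and hence $\Pi(V>4^kT)\le1/t_k$.

Fix $\mu$ and let $p_\mu$ be the displayed function. Then $S(p_\mu)\le CV^{1/3}$ with a finite random $C$. For large $k$, on the set $\{4^kT<V\le4^{k+1}T\}$ we therefore have

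$$
p_\mu\le t_{\lceil3k/4\rceil}\le2^{-\lfloor k/4\rfloor}t_k.
$$

Summing over $k$ shows that $\mathbb E_\Pi[p_\mu(1+|\log S(p_\mu)|)]<\infty$. So $\mu\mapsto\mathbb E_\Pi[p_\mu]$ is finite and continuous, and it decreases from $\infty$ to $0$. At the normalizing $\mu$, both terms of $J$ are finite. Finally, $p_\mu(\theta)$ is the unique maximizer of $r\mapsto r(L(\theta)-\mu)-\sigma\phi_S(r)$ over $r\ge0$. ∎

The proposition always applies to the gauge $\min\{t,S_\Pi(t)+S_0(t)\}$, where $S_0$ is any strictly increasing unbounded gauge, however slowly growing.

### 3.2 Contraction Without the Prior Mass Condition

Let $\{f_\theta\}$ be jointly measurable densities and let $L(\theta)=\sum_n\log f_\theta(y_n)$. Let $\mathscr P$ consist of all i.i.d. laws with a density $f_0$, which need not belong to the model. Write $h^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2$, and let $H(u,A)$ be the Hellinger bracketing entropy of $\{f_\theta:\theta\in A\}$.

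We take $L_0=\sum_n\log f_0(y_n)$ and $\ell=\eta c_0Nh^2(f_\theta,f_0)$. The universal constants $\eta\le1/2$, $c_0\le1$, $c_3$ and $c_4$ are those of Appendix A. Since

$$
\mathbf Ee^{(L-L_0)/2}=(1-h^2/2)^N\le e^{-Nh^2/2},
$$

Jensen's inequality gives (C). Moreover $K=ND_{\rm KL}(f_0\|f_\theta)$.

**Theorem 5 (Contraction).** *Let $\Pi$ be any prior, and let $\hat P$ be a solution of the unrestricted problem (1) with $\phi=\phi_{S_\Pi}$. Let $f_0$ be any density, let $\epsilon\ge N^{-1/2}$, and suppose that $B_\epsilon=\{\theta:D_{\rm KL}(f_0\|f_\theta)\le\epsilon^2\}$ has positive prior mass. If some measurable $A\subseteq\Theta$ satisfies*

$$
\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_3,A)\,du\le c_4\sqrt N\epsilon^2,\tag{7}
$$

$$
\Pi(A^c)\le e^{N\epsilon^2}\,\Pi(B_\epsilon),\tag{8}
$$

*then $\mathbf E\,\mathbb E_{\hat P}[h^2(f_\theta,f_0)]\le C\epsilon^2$, where $C$ is universal.*

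*Proof.* Since $h^2\le2$, we may assume $\epsilon^2\le1/2$. By Lemma 11, $\mathbf E\operatorname{ess\,sup}_AV\le Ce^{N\epsilon^2}$ under every law in $\mathscr P$. Then (3) and (8) give

$$
S_\Pi\big(1/\Pi(B_\epsilon)\big)\le(C+1)e^{N\epsilon^2}.
$$

Apply (5) with $B=B_\epsilon$. ∎

The posterior does not depend on $f_0$, $\epsilon$ or $A$, so it attains the best rate allowed by (7) and (8). With $A=\emptyset$, condition (8) becomes (2), and we recover the guarantee for tempered posteriors.

Theorem 2.4 of Ghosal et al. (2000) assumes an entropy bound, a stronger form of (8), and a lower bound on $\Pi(B_\epsilon)$ relative to the mass of the surrounding shells. Theorem 5 drops the last assumption. In exchange it uses bracketing entropy, as Shen and Wasserman (2001) do, where Ghosal et al. need only metric entropy.

### 3.3 Examples

#### 3.3.1 Countable Models

Let $\Theta=\mathbb N$, with prior masses $\pi_j>0$. Define the *rank* of $j$ by

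$$
r_j\triangleq\sum_i\min\{1,\pi_i/\pi_j\}\le1/\pi_j .
$$

Up to a constant factor, this is the expected number of *distinct* values among $\lceil 1/\pi_j\rceil$ prior draws. For instance, $\pi_j\propto e^{-j}$ gives $r_j\le j+1$, whereas $1/\pi_j\asymp e^j$.

**Corollary 6.** *Assume (C) and let $S(t)=\sum_i\min\{1,t\pi_i\}$. Every solution of the unrestricted problem with $\phi=\phi_S$ satisfies*

$$
\mathbf E\,\mathbb E_{\hat P}[\ell]\le\inf_j\{\eta K(j)+3\log r_j\}+6.
$$

*Proof.* The function $S$ is a gauge, and $\mathcal R_t(V)\le\sum_i\min\{1,t\pi_i\}V(i)$. Hence $S\ge S_\Pi$. Apply (5) with $B=\{j\}$. ∎

This divergence depends on the prior alone.

#### 3.3.2 Gaussian Priors in Density Estimation

Let $\Pi$ be a centered Gaussian measure on $C([0,1]^d)$, and let $f_w=e^w/\int e^w$.

**Corollary 7.** *Let $0<\gamma<2$ and $\beta\ge\gamma$. Suppose that for all $\delta\le1$,*

$$
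\psi(\delta)\triangleq-\log\Pi(\|w\|_\infty\le\delta)\le c_\Pi\delta^{-\gamma},\qquad-\log\Pi(\|w-w_0\|_\infty\le\delta)\le c_\Pi\delta^{-\beta}.
$$

*If $f_0=f_{w_0}$, the posterior of Theorem 5 satisfies*

$$
\mathbf E\,\mathbb E_{\hat P}[h^2]\le CN^{-2/(2+\zeta)},\qquad\zeta=\gamma\,\frac{2+\beta}{2+\gamma},
$$

*where $C$ depends only on $c_\Pi,\beta,\gamma$.*

*Proof.* If $\|w-w'\|_\infty\le\delta\le1$, Hoeffding's lemma gives $D_{\rm KL}(f_w\|f_{w'})\le\delta^2/2$. Also, $f_w$ lies in the bracket $[e^{-2\delta}f_{w'},e^{2\delta}f_{w'}]$, whose Hellinger size is at most $3\delta$. In particular, for small $\epsilon$ we have $\Pi(B_\epsilon)\ge e^{-s}$ with $s=c_\Pi\epsilon^{-\beta}$.

Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of the Cameron–Martin space and of $C([0,1]^d)$. Write $\mathcal N$ for covering numbers in the supremum norm. We use two standard facts (Borell, 1975; Kuelbs and Li, 1993):

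$$
\Pi(w\notin R\mathbb H_1+\delta\mathbb B_1)\le e^{-(R-\sqrt{2\psi(\delta)})^2/2}\quad\text{for }R\ge\sqrt{2\psi(\delta)},
$$

$$
\log\mathcal N(2\delta,R\mathbb H_1)\le R^2/2+\psi(\delta).
$$

Taking $R=u^{-\gamma/(2+\gamma)}$ and $\delta=Ru/2$ in the second gives $\log\mathcal N(u,\mathbb H_1)\le Cu^{-2\gamma/(2+\gamma)}$ for $u\le1$. Set

$$
A=\bigcap_{j\ge0}\big(R_j\mathbb H_1+2^{-j}\mathbb B_1\big),\qquad R_j=\sqrt{2\psi(2^{-j})}+\sqrt{2(s+j+1)}.
$$

The first fact gives $\Pi(A^c)\le e^{-s}$, which implies (8). Since $R_j\le C(\sqrt s+2^{j\gamma/2})$, covering the $j$th set at scale $2^{1-j}$ yields

$$
H(u,A)\le C\big\{(\sqrt s/u)^{2\gamma/(2+\gamma)}+u^{-\gamma}\big\},\qquad u\le1.
$$

Both exponents are less than $2$, and $\zeta\ge\gamma$. So the integral in (7) is at most $C\epsilon^{1-\zeta/2}$, and (7) holds when $\epsilon$ is a large multiple of $N^{-1/(2+\zeta)}$. ∎

Condition (2) gives the exponent $\beta$ in place of $\zeta$, and $\zeta<\beta$ whenever $\beta>\gamma$. Consider a Matérn prior of regularity $a>d/2$, and let $w_0\in C^b\cap H^b$ with $b\le a$. Then $\gamma=d/a$ and $\beta=(2a+d-2b)/b$ (van der Vaart and van Zanten, 2011), so that $\zeta=d/b$. The posterior thus contracts at the minimax rate $N^{-b/(2b+d)}$ for all such $b$ at once. Condition (2) gives only $N^{-b/(2a+d)}$.

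#### 3.3.3 Gaussian Priors in the Sequence Model

Let $Y_i=\theta_{0,i}+N^{-1/2}\xi_i$ with $\theta_0\in\ell_2$. The $\xi_i$ are independent and satisfy $\mathbf Ee^{x\xi_i}\le e^{x^2/2}$ for all real $x$. They may be heteroscedastic or non-Gaussian. We use

$$
L(\theta)=N\langle Y,\theta\rangle-\tfrac N2|\theta|^2,\qquad\Pi=\bigotimes_i\mathsf N(0,\lambda_i),
$$

where $\lambda_i>0$ is nonincreasing and summable. The series defining $L$ converges almost surely for each $\theta\in\ell_2$, and we ignore null sets.

Take $\eta=1/8$, $L_0=L(\theta_0)$ and $\ell=N|\theta-\theta_0|^2/32$. Then $K=N|\theta-\theta_0|^2/2$ and

$$
\log V=\tfrac18\sqrt N\langle\xi,\theta-\theta_0\rangle-\tfrac1{32}N|\theta-\theta_0|^2,
$$

so (C) holds. With $\Lambda_k=\sum_{i>k}\lambda_i$, define

$$
\log S(e^s)=\min\{s,g(s)\},\qquad g(s)=\inf_{k\ge0}\big\{k+2\sqrt{N\Lambda_ks}\big\},\qquad s\ge0.\tag{9}
$$

The function $g$ is concave, nondecreasing and unbounded, with $g(0)=0$. So $S$ is a strictly increasing unbounded gauge. Let $\Theta_b(R)=\{\theta:\sum_ii^{2b}\theta_i^2\le R^2\}$ be the Sobolev ball.

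**Theorem 8 (Adaptation with a Fixed Gaussian Prior).** *The gauge (9) satisfies $S\ge S_\Pi$. Suppose that $\Lambda_k\le c_\lambda k\lambda_k$ for all $k\ge1$, and let $\hat P$ be the unrestricted maximizer for $\phi_S$. For every $\theta_0\in\ell_2$,*

$$
\mathbf E\,\mathbb E_{\hat P}|\theta-\theta_0|^2\le C\inf_{k\ge1}\Big\{\frac kN+\sum_i\min\Big(1,\frac{\lambda_k}{\lambda_i}\Big)\theta_{0,i}^2+\lambda_k\sum_{i\le k}\log\frac{e\lambda_i}{\lambda_k}\Big\},\tag{10}
$$

*where $C$ depends only on $c_\lambda$. In particular, the risk over $\Theta_b(R)$ is $O(N^{-2b/(2b+1)})$ in both of the following cases:*

1. *$\lambda_i=i^{-1-2a}$ and $0<b\le a$;*
2. *$\lambda_i=e^{-i^q}$ for some $q>0$, and $b>0$ is arbitrary.*

*Proof.* We first bound $\mathbb E_\Pi[V^\tau]$ for $\tau\ge1$, one coordinate at a time. Let $m=\sqrt N\theta_{0,i}$ and $x=\sqrt N(\theta_i-\theta_{0,i})$, so that $x\sim\mathsf N(-m,N\lambda_i)$ under $\Pi$. The $i$th term of $\log V$ is $\xi_i^2/8-(x-2\xi_i)^2/32$. Define $w_i$ by $1-w_i=(1+\tau N\lambda_i/16)^{-1}$. A Gaussian integral gives

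$$
\frac1\tau\log\mathbb E_\Pi e^{\tau(\xi_i^2/8-(x-2\xi_i)^2/32)}\le\frac{w_i\xi_i^2}8-\frac{(1-w_i)m\xi_i}8-\frac{(1-w_i)m^2}{32}.
$$

Sub-Gaussianity implies $\mathbf Ee^{w_i\xi_i^2/4}\le(1-w_i/2)^{-1/2}$. By the Cauchy–Schwarz inequality, the exponential of the right side has expectation at most

$$
(1-w_i/2)^{-1/4}\exp\Big\{\frac{(1-w_i)^2m^2}{64}-\frac{(1-w_i)m^2}{32}\Big\}\le e^{w_i}.
$$

Independence, Fatou's lemma and (3) now give, for every $k\ge0$,

$$
\log S_\Pi(e^s)\le s/\tau+\sum_iw_i\le s/\tau+k+\tau N\Lambda_k.
$$

If $s\ge N\Lambda_k$, choose $\tau=\sqrt{s/(N\Lambda_k)}$. Otherwise use $\log S_\Pi(e^s)\le s\le2\sqrt{N\Lambda_ks}$. This proves $S\ge S_\Pi$.

Next, apply (4) with $P=\bigotimes_{i\le k}\mathsf N(\theta_{0,i},\lambda_k)\otimes\bigotimes_{i>k}\mathsf N(0,\lambda_i)$. We have

$$
\mathbb E_P|\theta-\theta_0|^2=k\lambda_k+\Lambda_k+\sum_{i>k}\theta_{0,i}^2,\qquad D_{\rm KL}(P\|\Pi)\le\frac12\sum_{i\le k}\Big(\frac{\theta_{0,i}^2}{\lambda_i}+\log\frac{\lambda_i}{\lambda_k}\Big).
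$$

By Lemma 1 and the concavity of $g$,

$$
D_S(P)\le1+\mathbb E_P[g(\log_+p)]\le1+g\big(D_{\rm KL}(P\|\Pi)+1\big).
$$

Since $g(s)\le(1+c_\lambda)k+N\lambda_ks$, we obtain (10).

In both special cases, $\Lambda_k\le Ck\lambda_k$ and $\min(1,\lambda_k/\lambda_i)\le C(i/k)^{2b}$, and the last term of (10) is $O(k^{-2b})$. Take $k\asymp N^{1/(2b+1)}$. ∎

For Gaussian noise this is the minimax rate. For large $t$, the two divergences have

$$
\phi'(t)\asymp(N\log t)^{1/(2a+2)}\qquad\text{and}\qquad\phi'(t)\asymp\big(\log(N\log t)\big)^{1/q},
$$

respectively. Both grow more slowly than the KL derivative $\log t$. Both are unbounded, unlike the derivatives for total variation and for $\alpha$-divergences with $\alpha<1$.

## 4. Limits of Robustness to the Prior

In this section we absorb $\sigma$ into $\phi$, which may be any convex generator that is finite on $(0,\infty)$. A *$\phi$-posterior* is a probability measure whose density satisfies $L-\mu\in\partial\phi(\bar p)$, $\Pi$-almost surely, for some real $\mu$. Every unrestricted maximizer of (1) at which both terms are finite has this form (Westerhout and Nguyen, 2026, Theorem 1).

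We call a posterior *monotone* if, outside a $\Pi$-null set, $L(\theta)>L(\theta')$ implies $\bar p(\theta)\ge\bar p(\theta')$. All $\phi$-posteriors are monotone, even when $\phi$ or the learning rate is chosen from the data.

### 4.1 Necessity of the Rank

Let $\Theta=\mathbb N$ and $Y_i=\rho\mathbf 1\{i=j\}+\xi_i$, where $\rho>0$ is known and the $\xi_i$ are i.i.d. standard normal. Up to a constant, the log-likelihood is $L(i)=\rho Y_i$.

**Proposition 9.** *For every prior and every true $j$, the posterior of Corollary 6 with $\eta=1/2$ satisfies*

$$
\mathbf E\hat P(\{j\}^c)\le(12\log r_j+24)/\rho^2.
$$

*Conversely, fix $\delta\in(0,2)$. Along any sequence of problems with $r_j\to\infty$ and $\rho^2\le(2-\delta)\log r_j$, every monotone posterior has $\hat P(\{j\})\to0$ in probability.*

*Proof.* Condition (C) holds with $L_0=L(j)$ and $\ell(i)=\rho^2\mathbf 1\{i\ne j\}/4$. Corollary 6 gives the first claim.

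For the second, monotonicity gives $\hat P(\{j\})\le\pi_j/\Pi(L>L(j))\le1/U$, where

$$
U=\sum_{i\ne j}\min\{1,\pi_i/\pi_j\}\,\mathbf 1\{\xi_i>\xi_j+\rho\}.
$$

Given $\xi_j$, the variance of $U$ is at most its mean. For bounded $\xi_j$, that mean is at least $r_j^{\delta/2-o(1)}$. Chebyshev's inequality shows that $U\to\infty$ in probability. ∎

### 4.2 The Prior Determines the Divergence

We return to the sequence model, now with standard normal noise and $\lambda_i=i^{-1-2a}$. We use the classical small ball estimate (Ghosal and van der Vaart, 2017, Chapter 11)

$$
-\log\Pi(|\theta|\le\delta)\asymp\delta^{-1/a},\qquad\delta\to0.\tag{11}
$$

Below, $\phi'$ denotes the right derivative.

**Theorem 10 (Converse).** *In this model, the following statements hold.*

1. *There is $c>0$ such that, at $\theta_0=0$, every sequence of monotone posteriors satisfies $\hat P_N(|\theta|\le cN^{-a/(2a+1)})\to0$ in probability.*

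2. *Let $\phi_N$ be deterministic generators with $\phi_N$-posteriors $\hat P_N$. Suppose that for all $b\in(0,a)$ and $\delta>0$,*

$$
\sup_{\theta_0\in\Theta_b(1)}\mathbf E\hat P_N\big(|\theta-\theta_0|>N^{-b/(2b+1)+\delta}\big)\to0.
$$

*Then, whenever $\frac1{2a+1}<\kappa_1<\kappa_2<2a+1$,*

$$
\phi_N'\big(e^{N^{\kappa_2}}\big)-\phi_N'\big(e^{N^{\kappa_1}}\big)=N^{(1+\kappa_2)/(2a+2)+o(1)}.\tag{12}
$$

*Proof.* Let $n_0=N^{1/(2a+1)}$, and let $C_1,C_2$ be the constants of Lemma 12.

*Part 1.* Apply Lemma 12 with $\rho=0$, $k=1$ and $n=n_0$. On $\{L\le C_1n_0\}$, monotonicity and (14) give $\bar p\le1/\Pi(L>C_1n_0)\le e^{Cn_0}$. Let $B'=\{|\theta|\le cN^{-a/(2a+1)}\}$ with $c\le2$. By (15),

$$
\hat P_N(B')\le e^{-n_0}+e^{Cn_0}\Pi(B').
$$

By (11), this tends to zero if $c$ is small enough.

*Part 2.* Write $G(\kappa)=\phi_N'(e^{N^\kappa})$. The relation $L-\mu\in\partial\phi_N(\bar p)$ has two consequences for a measurable set $E$.

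- (i) If $\Pi(E)\ge e^{-N^\kappa}$ and $L\ge x$ on $E$, then $G(\kappa)\ge x-\mu$. Indeed, $\bar p\le e^{N^\kappa}$ on a non-null part of $E$.
- (ii) If $\hat P_N(E)>e^{N^\kappa}\Pi(E)$ and $L\le x$ on $E$, then $G(\kappa)\le x-\mu$. Indeed, $\bar p>e^{N^\kappa}$ on a non-null part of $E$.

Fix $\frac1{2a+1}<\kappa'<\kappa<2a+1$ and put $\alpha=\frac{1+\kappa}{2a+2}\in(\frac1{2a+1},1)$. For some $\alpha'<\alpha$ close to $\alpha$, let

$$
n=N^\alpha,\qquad k=\lfloor N^{\alpha'}\rfloor,\qquad\rho^2=n/N,\qquad\theta_0=\rho e_k,
$$

where $e_k$ is the $k$th unit vector. Then $\theta_0\in\Theta_b(1)$ for $b=(1-\alpha)/(2\alpha')\in(0,a)$, and $1/(2b+1)<\alpha$. So $\rho$ is polynomially larger than $N^{-b/(2b+1)}$. By hypothesis, the ball $B_0=\{|\theta-\theta_0|\le\rho/2\}$ has posterior mass tending to one in probability. Its prior mass satisfies

$$
\Pi(B_0)\le\Pi(\theta_k\ge\rho/2)\le e^{-\rho^2k^{2a+1}/8}\le\tfrac14e^{-N^{\kappa'}}
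$$

for large $N$, provided $\alpha'$ is close enough to $\alpha$.

The ball $B_0$ lies in the set $B$ of Lemma 12. By (15), with probability tending to one, $E=B_0\cap\{L\le C_1n\}$ has posterior mass at least $1/2$. Then (ii) gives

$$
G(\kappa')\le C_1n-\mu.\tag{13}
$$

For the lower bound in (12), choose $\kappa'=\kappa_1<\kappa<\kappa_2$. Let $x=(N^{1+\kappa_2}/C_2)^{1/(2a+2)}$, so that $x/n\to\infty$. By (14), statement (i) applies to $E=\{L>x\}$ and gives $G(\kappa_2)\ge x-\mu$. Subtracting (13) yields $G(\kappa_2)-G(\kappa_1)\ge x/2$.

For the upper bound, choose $\kappa'=\kappa_2<\kappa$. Let $E=\{|\theta|^2\le n_0/N,\ \langle Y,\theta\rangle\ge0\}$. By symmetry and (11), $\Pi(E)\ge e^{-Cn_0}\ge e^{-N^{\kappa_1}}$. Also $L\ge-n_0$ on $E$. So (i) and (13) give

$$
G(\kappa_2)-G(\kappa_1)\le(C_1+1)N^{(1+\kappa)/(2a+2)}.
$$

Both bounds are deterministic and hold on events of positive probability. They therefore hold for all large $N$. Letting $\kappa\downarrow\kappa_2$ proves (12). ∎

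Combine Part 1 with Theorem 8 and the minimax lower bound. For this prior, the best rate of any monotone posterior over $\Theta_b(R)$ is

$$
N^{-(a\wedge b)/(2(a\wedge b)+1)},
$$

and the divergence (9) attains it for all $b$ at once. A divergence can thus fully repair a prior that is too smooth, but it cannot improve the rate of one that is too rough.

Part 2 says that $\phi_N'$ must grow like $(N\log t)^{1/(2a+2)}$ on the relevant range. For KL with any deterministic weights $\sigma_N$, the left side of (12) is $\sigma_NN^{\kappa_2}(1+o(1))$. This can match the right side for at most one $\kappa_2$. For $\chi^2$, the left side grows superpolynomially as $\kappa_2$ increases. For $\alpha$-divergences with $\alpha<1$ it is asymptotically independent of $\kappa_2$, and for total variation it vanishes. None of these divergences is adaptive. Finally, (12) cannot hold for two values of $a$, so the dependence of the divergence on the prior is unavoidable.

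## 5. Conclusions

The prior mass condition is a cost of the KL penalty that a different divergence can avoid. The average value-at-risk of the likelihood ratio tells us which disutility to pair with a given prior. For Gaussian priors with polynomially decaying variances in the sequence model, adaptivity forces this choice up to the precision of (12).

Our results have three limitations. They concern contraction and make no claim about the coverage of credible sets. The constant $\eta$ must be known, although it is universal in Theorem 5. Lastly, the profile is defined by a supremum and may be hard to evaluate. Any gauge above it suffices, and Sections 3.3.1 and 3.3.3 give explicit ones.

## Appendix A. Likelihood Ratios over a Sieve

We use Theorem 1 of Wong and Shen (1995). It provides universal constants $c_1,\dots,c_4>0$ with the following property. If the bracketing entropy of a class $\mathcal F$ of densities satisfies (7) at radius $\varepsilon$, then for i.i.d. data from $f_0$,

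$$
\mathbf P^*\Big(\sup_{f\in\mathcal F,\ h(f,f_0)\ge\varepsilon}\ \prod_{n\le N}\frac{f(y_n)}{f_0(y_n)}\ge e^{-c_1N\varepsilon^2}\Big)\le4e^{-c_2N\varepsilon^2}.
$$

The substitution $u=\varepsilon u'$ shows that if (7) holds at one radius, it holds at all larger radii. We put $c_0=\min\{1,c_1/2\}$.

**Lemma 11.** *There are universal constants $\eta\in(0,1/2]$ and $C$ with the following property. If $1/N\le\epsilon^2\le1/2$ and (7) holds, then $\mathbf E\operatorname{ess\,sup}_AV\le Ce^{N\epsilon^2}$ for every $f_0$.*

*Proof.* Let $W=\operatorname{ess\,sup}_A\{L-L_0+c_0Nh^2(f_\theta,f_0)\}$, so that $\operatorname{ess\,sup}_AV=e^{\eta W}$.

Fix $\omega\in[\epsilon^2,1/2]$. Adjoin a point $*$ to the sample space, and let $\tilde f_\theta=(1-\omega)f_\theta+\omega\delta_*$. This does not increase the bracketing entropy, and

$$
h^2(\tilde f_\theta,f_0)=2-2\sqrt{1-\omega}\int\sqrt{f_\theta f_0}\ \ge\ \max\{\omega,h^2(f_\theta,f_0)\}.
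$$

Apply the Wong–Shen inequality to $\{\tilde f_\theta:\theta\in A\}$ at each $\varepsilon^2=2^j\omega\le2$ with $j\ge0$. Outside an event of probability at most $Ce^{-c_2N\omega}$, all $\theta\in A$ satisfy

$$
L(\theta)-L_0+N\log(1-\omega)\le-\tfrac12c_1Nh^2(f_\theta,f_0).
$$

In that case $W\le2N\omega$. Hence $\mathbf P(W>x)\le Ce^{-c_2x/2}$ for $2N\epsilon^2\le x\le N$.

For larger $x$, let $\delta=\sqrt2\epsilon/c_3$. Condition (7) gives $H(\delta,A)\le c_4^2N\epsilon^2$, and each upper bracket integrates to at most $(1+\delta)^2$. So $\mathbf Ee^W\le e^{C'N}$ for a universal $C'\ge1$, and $\mathbf P(W>x)\le e^{-x/2}$ for $x\ge2C'N$. For $N\le x\le2C'N$, use $\mathbf P(W>x)\le\mathbf P(W>N)$.

Together these bounds give $\mathbf P(W>x)\le Ce^{-cx}$ for all $x\ge2N\epsilon^2$, with universal $c$ and $C$. Take $\eta=\min\{1,c\}/2$ and integrate. ∎

## Appendix B. Upper Level Sets of the Gaussian Likelihood

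The next lemma shows that a very high likelihood can only be reached by fitting noise outside a ball containing the truth.

**Lemma 12.** *In the model of Section 4.2, let $\theta_0=\rho e_k$ and $n\ge\max\{k,N\rho^2,N^{1/(2a+1)}\}$, where $\rho,k,n$ may depend on $N$. Let $B=\{|\theta|^2\le4n/N\}$. There are constants $C_1,C_2$, depending only on $a$, such that with probability tending to one,*

$$
\Pi(L>x)\ge\exp(-C_2x^{2a+2}/N)\qquad\forall x\ge C_1n,\tag{14}
$$

*and every monotone posterior satisfies*

$$
\hat P\big(B\cap\{L>C_1n\}\big)\le e^{-n}.\tag{15}
$$

*Proof.* By the strong law of large numbers, with probability tending to one,

$$
\frac j2\le\sum_{i\le j,\ i\ne k}\xi_i^2\le\sum_{i\le j}\xi_i^2\le2j\qquad\text{for all integers }j\ge n.
$$

We work on this event. Summing over dyadic blocks gives $\sum_{i>j}\lambda_i\xi_i^2\le Cj^{-2a}$ for $j\ge n$. Below, $x\ge C_1n$, and the constants $c,C$ do not depend on $C_1$.

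*Lower bound.* Let $m=\lceil8x\rceil$ and $Q=\bigotimes_{i\le m}\mathsf N(Y_i,\lambda_m)\otimes\bigotimes_{i>m}\mathsf N(0,\lambda_i)$. Writing $\theta=Y_{\le m}+\vartheta$, we have

$$
L(\theta)=\tfrac N2|Y_{\le m}|^2+\sqrt N\langle\xi_{>m},\vartheta\rangle-\tfrac N2|\vartheta|^2.
$$

The first term is at least $m/4\ge2x$. Under $Q$, the mean absolute value of the rest is at most $C(\sqrt{Nm^{-2a}}+Nm^{-2a})$. Since $Nm^{-2a}\le m/C_1^{2a+1}$, this is at most $x/2$ for large $C_1$. Thus $Q(L>x)\ge1/2$.

Moreover, $N|Y_{\le m}|^2\le6m$, so

$$
D_{\rm KL}(Q\|\Pi)\le\tfrac12m^{2a+1}|Y_{\le m}|^2+Cm\le Cx^{2a+2}/N.
$$

The inequality $Q(E)\log(1/\Pi(E))\le D_{\rm KL}(Q\|\Pi)+\log2$, applied to $E=\{L>x\}$, proves (14). The constant $C_2$ does not depend on $C_1$.

*Upper bound.* Let $j=\lfloor x^2/(128n)\rfloor$, which is at least $n$ for large $C_1$. On $B$,

$$
L(\theta)\le\frac n2+\sqrt{8jn}+\sqrt N\langle\xi_{>j},\theta\rangle\le\frac x2+\sqrt N\langle\xi_{>j},\theta\rangle.
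$$

Under $\Pi$, the last term is a centered Gaussian with variance at most $CNj^{-2a}$. Hence

$$
\Pi(B\cap\{L>x\})\le\exp\big(-c\,(x/n)^{2a}\,x^{2a+2}/N\big).
$$

Choose $C_1$ so that $cC_1^{2a}\ge C_2+1$. Then (14) gives

$$
\Pi(B\mid L>x)\le e^{-x^{2a+2}/N}\le e^{-n}\qquad\forall x\ge C_1n.
$$

It follows that $\Pi(B\cap\{L>C_1n\}\mid L>x)\le e^{-n}$ for every $x\in[-\infty,\infty)$.

Finally, $L$ has no atoms under $\Pi$, since it is a nondegenerate quadratic in $\theta_1$ given the other coordinates. So each non-null set $\{\bar p>u\}$ of a monotone posterior equals some $\{L>x\}$ up to a null set. The posterior is therefore a mixture of the measures $\Pi(\cdot\mid L>x)$, which proves (15). ∎
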